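# A Two-Sample Test with Critical Value Zero That Adapts to Every Pooled Distribution on the Cube When Smoothness Exceeds d/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two samples of size $n$ are drawn from distributions $P$ and $Q$ on $[0,1]^d$. The contrast $d(P-Q)/d(P+Q)$ is assumed to be Hölder of order $s$. The pooled distribution $(P+Q)/2$ is arbitrary and need not have a density. For every pooled distribution, the smallest Jensen–Shannon divergence detectable by a test that knows this distribution and $s$ is determined, up to constant factors and an additive $1/n$. The answer is a formula in optimal quantization errors. A statistic that uses neither piece of knowledge is then built from averages of leave-one-out log-Bayes factors. With critical value 0, its type I error probability tends to 0 uniformly. When $s>d/4$, it matches the informed test at every pooled distribution, up to an unavoidable factor of order at most $\sqrt{\log\log n}$ and an additive term $(\log n)^b/n$. When $s<d/4$, every test that is valid under all null distributions loses a power of $n$ at some pooled distribution.

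**Keywords:** Bayes factors; cross-validation; local minimax testing; Jensen–Shannon divergence; quantization; intrinsic dimension

## 1. Introduction

Building on [2], Merchant and Hart [1] compare two distributions through $ALB$, an average of leave-one-out log-Bayes factors formed from kernel estimates. Their bandwidth is computed from the pooled sample, and their statistic converges to the Jensen–Shannon divergence. Under smoothness and tail conditions, they show that its sign identifies the true hypothesis with probability tending to 1.

Their result concerns fixed alternatives, so it does not reveal what this approach costs in power. Two losses are possible. The critical value 0 asks that the sample labels be predictable, and prediction is ordinarily harder than detection. Also, the pooled sample may be a poor substitute for the pooled distribution, especially where data are sparse or lie near a set of lower dimension.

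We measure these losses against a competitor who is told both the pooled distribution $\mu$ and the smoothness $s$ of the contrast between the populations. For equal sample sizes and Hölder contrasts on $[0,1]^d$, we prove three results.

1. For every $\mu$ and $s$, the competitor's detection boundary has order $\min_k\{e_k+\sqrt k/n\}$, apart from an additive $1/n$. Here $e_k$ is the error of the best $k$-point quantizer of $\mu$ under distance to the power $2s$.
2. When $s>d/4$, the sign of one statistic of $ALB$ type does as well as the competitor would with $n/\sqrt{\log\log n}$ observations. This holds at every $\mu$, up to constants and an additive $(\log n)^b/n$.
3. The iterated logarithm is necessary, and for $s<d/4$ ignorance of $\mu$ costs a power of $n$.

The statistic in the second result has the form used in [1], but different weights. No optimality claim is made for the original weights.

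Minimax density testing goes back to Ingster [3], and the iterated logarithm to Spokoiny [4]. Refs. [5,6] give adaptive kernel two-sample tests for worst-case $L_2$ separation between densities, while Refs. [7,8] treat regular sets of lower dimension. The spectral tests of [9,10] use a separation equivalent to ours, with alternatives described by a kernel integral operator and rates determined by its eigenvalue decay. The threshold $d/4$ appears in [10] and in regression testing [11].

The work closest in aim to ours concerns local minimax rates. Refs. [12,13] obtain rates that depend on the null density in the one-sample problem, where that density is known and smooth. Ref. [14] treats two samples from discrete distributions. To our knowledge, no earlier result gives the two-sample rate for Hölder contrasts at an arbitrary pooled distribution, or a single test that adapts to all such distributions.

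## 2. Methodology

Let $\Omega=[0,1]^d$, let $|\cdot|$ be the maximum norm, and let $\mathbb B(x,h)$ be the corresponding closed ball. We observe independent random samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$, where $n\ge16$. Define the pooled distribution $\mu$ and the contrast $v$ by

$$\mu=(P+Q)/2,\qquad dP=(1+v)\,d\mu,\qquad dQ=(1-v)\,d\mu .$$

The Jensen–Shannon divergence is $\Delta=\frac12KL(P,\mu)+\frac12KL(Q,\mu)$. It equals $\sum_{j\ge1}\int v^{2j}d\mu/[2j(2j-1)]$, and therefore

$$\tfrac12\|v\|_\mu^2\le\Delta\le(\log2)\|v\|_\mu^2, \tag{1}$$

where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.

Fix $M>0$. The Hölder ball $\mathcal H^s(M)$ consists of functions on $\Omega$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, those of the highest order being Hölder with exponent $s+1-\lceil s\rceil$ and constant $M$. Let $\mathcal A(\mu,s,\epsilon)$ be the set of pairs $(P,Q)$ with pooled distribution $\mu$, a version of $v$ in $\mathcal H^s(M)$, and $\Delta\ge\epsilon$.

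### 2.1. The Test Statistic

Give the two samples labels $\xi_i=\pm1$. Apart from a factor $(2n-1)/(2n-2)$, the Bayes factors of [1] are

$$1+\xi_i\sum_{j\ne i}w_{ij}\xi_j, \tag{2}$$

where the $w_{ij}$ are normalized kernel weights computed from the pooled data. Thus they regress labels on locations, a view of two-sample testing also taken in [15].

It is convenient to make the labels independent. Draw independent fair signs $\xi_1,\dots,\xi_n$, and put $Z_i=X_i$ if $\xi_i=1$ and $Z_i=Y_i$ otherwise. The pairs $(Z_i,\xi_i)$ are i.i.d., with $Z_i\sim\mu$ and $E(\xi_i\mid Z_i)=v(Z_i)$. Only these pairs will be used. Let $\mu_n$ be the empirical distribution of the $Z_i$, and set

$$\ell=\lceil\log_2n\rceil,\qquad \tau=C_0\log\ell,\qquad k_0=256\,\tau\ell,$$

where $C_0\ge1$ is an absolute constant fixed in Appendix A.4.

Consider the $2\ell^3$ pairs $\theta=(\sigma,t)$ with $\sigma\in\{1/\ell,2/\ell,\dots,\ell\}$ and $t\in\{2^{-1},\dots,2^{-2\ell}\}$. For each $\theta$, weights are constructed from the $Z_i$ alone. Ties are resolved by index.

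**Step 1: Bandwidths and centers.** For a distribution $\nu$ on $\Omega$, define

$$h(x)=\min\{h>0:\ h^{2\sigma}\nu(\mathbb B(x,h))\ge t\}. \tag{3}$$

Choose centers successively. The center $x_i$ minimizes $h$ among points $x$ in the support of $\nu$ that satisfy $|x-x_j|\ge4h(x)$ for all $j<i$. Stop when there is no such point. Apply this rule to $\nu=\mu_n$, and call the set of centers $\mathcal C$.

**Step 2: Pieces.** Assign each index $i$ to the center nearest $Z_i$. Cut each resulting cell, in index order, into pieces of size $\lceil n/k_0\rceil$, the last possibly smaller. The total number $k$ of pieces is at most $|\mathcal C|+k_0$.

**Step 3: Trimming.** Let $\phi(x)\in\mathbb R^q$ list the monomials of degree less than $\sigma$. For an index set $G$, define

$$(H_G)_{ij}=\phi(Z_i)^T\Big(n^{-1}I+\sum_{l\in G}\phi(Z_l)\phi(Z_l)^T\Big)^{-1}\phi(Z_j),\qquad i,j\in G.$$

To *trim* $G$, remove an index with $(H_G)_{ii}>1/2$, recompute $H_G$, and repeat until there is no such index. What remains, if nonempty, is called a *group*. Trim every piece.

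**Step 4: Regrouping.** Partition $\Omega$ into dyadic cubes of side $2^{-j}$, and let $N_j$ of these contain data. Let $J$ be the largest integer with $N_0+\dots+N_J\le k$. For $j=J,J-1,\dots,0$ in turn, sort the indices not yet in a group by their cube of side $2^{-j}$, and trim each resulting set to obtain new groups.

**Step 5: Shrinkage.** Let $H$ be the $n\times n$ matrix with block $H_G$ for each group and zeros elsewhere. Let $A$ be $H$ with its diagonal set to zero, and put $S=\sum_{i,j}A_{ij}^2$. Retain $\theta$ only if $S\ge4\tau\ell$, and then set $\lambda=\sqrt{\tau/S}$.

Write $[x]$ for $x$ truncated to $[-1/2,1/2]$. In analogy with (2), define

$$B_i=1+\xi_i\Big[\lambda\sum_{j\ne i}A_{ij}\xi_j\Big],\qquad ALB_\theta=\frac1n\sum_{i=1}^n\log B_i,\qquad ALB^*=\max_\theta ALB_\theta .$$

The maximum is over retained $\theta$, and is $-\infty$ if there are none. Each $B_i$ is a predictive probability for $\xi_i$, formed without that label, divided by the null probability $1/2$. The test rejects $P=Q$ when $ALB^*>0$. For fixed $d$, it takes polynomially many operations in $n$.

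Bandwidths like (3) occur in regression with a degenerate design [16]. The selection of centers and Lemma A1 are adapted from work on facility location [17,18], and the trimming is a form of the outlier removal in [19]. Step 4 is needed because deleting the diagonal of $H$ destroys the signal carried by points of high leverage. Such points are moved to coarser groups, where other observations can predict them.

### 2.2. The Best Possible Power at a Given Pooled Distribution

Let $\epsilon_n^*(\mu,s)$ be the infimum of those $\epsilon>0$ for which some test satisfies

$$\Pr\nolimits_{\mu,\mu}(\text{reject})+\sup_{(P,Q)\in\mathcal A(\mu,s,\epsilon)}\Pr\nolimits_{P,Q}(\text{accept})\le\tfrac12 .$$

This test may depend on $\mu$, $s$ and $M$, and may use all $2n$ observations. An empty supremum is 0. Define

$$e_k(\mu,s)=\min_{x_1,\dots,x_k\in\Omega}\int\min_j|x-x_j|^{2s}\,d\mu(x),\qquad r(u;\mu,s)=\min_{k\ge1}\Big\{e_k(\mu,s)+\frac{\sqrt k}{u}\Big\}.$$

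**Theorem 1.** *For every $s>0$ there are positive constants $c$ and $C$, depending only on $d$, $s$ and $M$, such that for every distribution $\mu$ on $\Omega$ and every $n\ge16$,*

$$c\,r(n;\mu,s)\le\epsilon_n^*(\mu,s)+\frac1n\le C\,r(n;\mu,s).$$

### 2.3. Properties of $ALB^*$

The following condition lets us replace $d$ by the dimension of the support.

**A1.** For every $j\ge0$, at most $K_02^{jd_0}$ dyadic cubes of side $2^{-j}$ have positive $\mu$-mass, where $d_0>0$.

Every distribution on $\Omega$ satisfies A1 with $K_0=1$ and $d_0=d$. Neither constant is used by the test. Put $u_n=n/\sqrt{\log\log n}$.

**Theorem 2.** *The statistic $ALB^*$ has the following properties.*

**R1.** *There is an absolute constant $C$ such that, whenever $P=Q$,*

$$\Pr(n\,ALB^*>-\tau/6)\le C/\log n .$$

**R2.** *For every fixed pair $P\ne Q$ on $\Omega$, $\Pr(n\,ALB^*\ge\tau)\to1$.*

**R3.** *Let $s>d_0/4$ and $0<\delta<1$. There are constants $C$, $b$ and $n_0$, depending only on $d,s,M,K_0,d_0$ and $\delta$, with the following property. If $n\ge n_0$, $\mu$ satisfies A1, $v\in\mathcal H^s(M)$ and*

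$$\Delta\ge C\Big\{r(u_n;\mu,s)+\frac{(\log n)^b}{n}\Big\}, \tag{4}$$

*then $\Pr(n\,ALB^*\ge\tau)\ge1-\delta$. For $s=d_0/4$, the same holds with (4) replaced by $\Delta\ge C(\log n)^2\,r(u_n;\mu,s)$.*

By R1 and R2, $\exp(n\,ALB^*)$ tends in probability to 0 under every null hypothesis and to $\infty$ under every alternative. No smoothness is needed for this. By Theorem 1, taking $b\ge1$, the right side of (4) is at most a constant times

$$\sqrt{\log\log n}\;\epsilon_n^*(\mu,s)+(\log n)^b/n .$$

For $s>d/4$, the constant is the same for all $\mu$, so the pooled distribution may change with $n$.

Informally, shrinkage is what makes the critical value 0 efficient. The signal in $n\,ALB_\theta$ is proportional to $\lambda n\Delta$, while the penalty for noisy prediction is proportional to $\lambda^2S$. The sign therefore changes when $n\Delta$ is of order $\lambda S$. Without shrinkage this would be $S$, the order of an estimation error. Our choice reduces it to $\sqrt{\tau S}$.

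### 2.4. The Limits of Adaptation

**Theorem 3.**

(a) *Let $\mu$ be uniform on $\Omega$ and let $0<s_1<s_2$. There is $c>0$ such that every sequence of tests satisfies*

$$\Pr\nolimits_{\mu,\mu}(\text{reject})+\sup_{s_1\le s\le s_2}\ \sup_{\mathcal A(\mu,s,\,c\,r(u_n;\mu,s))}\Pr(\text{accept})\ge1-o(1).$$

(b) *Let $s<d/4$. There is $c>0$ such that, for large $n$ and $\epsilon=c\,n^{-3s/(2s+d)}$, every test satisfies*

$$\sup_{P=Q}\Pr(\text{reject})+\sup_\mu\ \sup_{\mathcal A(\mu,s,\epsilon)}\Pr(\text{accept})\ge\tfrac34 . \tag{5}$$

(c) *If $s<d/4$ and $s\le1$, the exponent in (b) is exact: for $\epsilon=C\,n^{-3s/(2s+d)}$ with $C$ large enough, some test makes the left side of (5) at most $1/4$.*

A regular grid gives $e_k(\mu,s)\le Ck^{-2s/d}$. Hence a test that knows $\mu$ can always detect divergences of order $n^{-4s/(4s+d)}$. This is polynomially smaller than $n^{-3s/(2s+d)}$ exactly when $s<d/4$. Adaptation to all pooled distributions within logarithmic factors of $\epsilon_n^*+1/n$ is therefore possible if and only if $s\ge d/4$.

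## 3. Examples

Suppose first that $\mu$ has a density $p$, with no further assumptions. Zador's theorem [20] states that $k^{2s/d}e_k(\mu,s)$ converges to a positive constant, depending on $d$ and $s$, times $(\int p^{d/(d+2s)})^{(d+2s)/d}$. Consequently,

$$r(n;\mu,s)\sim c_{d,s}\Big(\int p^{d/(d+2s)}\Big)^{(d+2s)/(d+4s)}n^{-4s/(4s+d)} .$$

The classical exponent thus holds even if $p$ is unbounded, discontinuous or zero on much of the cube. For $s>d/4$, the sign of $ALB^*$ attains this rate with $u_n$ in place of $n$. No boundary correction is required.

Now let $\mu$ be the distribution on the middle-thirds Cantor set that divides mass in proportions $\rho$ and $1-\rho$ at each stage, where $0<\rho<1$. By the results on self-similar measures in [20], $e_k(\mu,s)\asymp k^{-2s/D}$, where

$$\rho^y+(1-\rho)^y=3^{2sy},\qquad y=D/(D+2s).$$

The detection boundary has order $n^{-4s/(4s+D)}$, and R3 applies for $s>\log2/(4\log3)$. The number $D\log3$ is the Rényi entropy of order $y$ of $(\rho,1-\rho)$. For $\rho\ne1/2$, $D$ therefore lies strictly between the Hausdorff dimension of $\mu$ and that of its support. The dimension that governs testing is neither of these, and it depends on $s$.

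## 4. Conclusions and Future Work

For Hölder contrasts on the cube, the difficulty of the two-sample problem at a known pooled distribution is determined by how well that distribution can be quantized. When $s>d/4$, a leave-one-out test with critical value 0 attains this benchmark without knowing $\mu$ or $s$. Apart from constants and the additive term in (4), it pays only the price already required for unknown smoothness at the uniform distribution.

The constants in the construction were chosen for the proofs, and finite-sample performance has not been studied. We have also not determined the exact logarithmic cost at $s=d/4$, or whether the exponent in Theorem 3(b) is attainable when $1<s<d/4$.

## Appendix A

Constants $c$ and $C$ may change from line to line. They depend only on the parameters allowed in the statement being proved. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

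### Appendix A.1. Local Bandwidths and Quantization

Fix a distribution $\nu$ on $\Omega$, $s>0$ and $0<t\le1$, and define $h$ by (3) with $\sigma=s$. The minimum exists by right continuity, and $t^{1/(2s)}\le h\le1$. Since $\mathbb B(y,h(x)+|x-y|)$ contains $\mathbb B(x,h(x))$,

$$|h(x)-h(y)|\le|x-y|. \tag{A1}$$

Put $F=\int h^{2s}d\nu$ and $\Phi(t;\nu,s)=\min_k\{tk+e_k(\nu,s)\}$.

**Lemma A1.** *The centers $\mathcal C$ selected from $\nu$ by Step 1 satisfy*

$$\Phi(t;\nu,s)\le t|\mathcal C|+\int\operatorname{dist}(x,\mathcal C)^{2s}d\nu\le2\cdot4^{2s}F\le2\cdot12^{2s}\,\Phi(t;\nu,s).$$

**Proof.** The eligible points form a compact set at each step. The centers are $4t^{1/(2s)}$-separated, so the selection terminates. The first inequality is immediate.

At termination, $\operatorname{dist}(x,\mathcal C)<4h(x)$ on the support, so the integral is at most $4^{2s}F$. The numbers $h_i=h(x_i)$ are nondecreasing and $|x_i-x_j|\ge4h_i$ for $j<i$. The balls $\mathbb B(x_i,h_i)$ are therefore disjoint.

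Every support point $y$ in the $i$th ball has $h(y)\ge3h_i/4$. Otherwise $|y-x_j|\ge3h_i>4h(y)$ for all $j<i$, contradicting the choice of $x_i$. Hence

$$t\le h_i^{2s}\nu(\mathbb B(x_i,h_i))\le(4/3)^{2s}\int_{\mathbb B(x_i,h_i)}h^{2s}d\nu .$$

Summing over $i$ completes the second inequality.

For the third, take any $k$ centers and consider the points whose nearest center is $z$. If $|x-z|>h(z)/2$, then (A1) gives $h(x)\le3|x-z|$. The remaining points have $h(x)\le3h(z)/2$ and total mass less than $t(h(z)/2)^{-2s}$. They contribute at most $3^{2s}t$ to $F$. Summing over centers and minimizing gives $F\le3^{2s}\Phi(t;\nu,s)$. ∎

**Lemma A2.** *There are finitely many functions $\psi_i$ with disjoint supports such that every sum $\sum_i\pm\psi_i$ belongs to $\mathcal H^s(\min(M,1)/2)$, and the numbers $b_i=\int\psi_i^2d\nu$ satisfy*

$$b_i\le t,\qquad\sum_ib_i\ge c\,\Phi(t;\nu,s).$$

**Proof.** Put $a(y)=\int_{\mathbb B(y,h(y)/4)}h^{2s}d\nu$. Select points $y_1,y_2,\dots$ of $\Omega$ as follows. Call $y$ available if $\mathbb B(y,h(y)/2)$ is disjoint from $\mathbb B(y_j,h(y_j)/2)$ for all previously selected $y_j$. Choose an available $y_i$ at which $a$ is at least half its supremum over available points. The process terminates because $h$ is bounded below.

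Write $h_i=h(y_i)$, and let $E_i$ be the set of points that become unavailable at step $i$. These sets partition $\Omega$. For $y\in E_i$ we have $|y-y_i|\le(h(y)+h_i)/2$. By (A1), this implies $h_i/3\le h(y)\le3h_i$ and $|y-y_i|\le2h_i$.

Thus $E_i$ is covered by at most $49^d$ balls of radius $h_i/12$ centered in $E_i$. The integral of $h^{2s}$ over each such ball is at most $2a(y_i)$. Since $h\le5h_i/4$ on $\mathbb B(y_i,h_i/4)$,

$$F\le C\sum_ia(y_i)\le C\sum_ih_i^{2s}\nu(\mathbb B(y_i,h_i/4)). \tag{A2}$$

Fix a smooth $\psi$ with $0\le\psi\le1$, equal to 1 on $\mathbb B(0,1/4)$ and supported in the interior of $\mathbb B(0,1/2)$. Set $\psi_i(x)=c_1h_i^s\psi((x-y_i)/h_i)$. Each $\psi_i$ has Hölder norm at most $Cc_1$. Any two points meet at most two of the supports, so the same is true of every signed sum.

The definition of $h_i$ gives $b_i\le c_1^2h_i^{2s}\nu(\mathbb B(y_i,h_i/2))\le c_1^24^st$. Take $c_1$ small. The lower bound on $\sum_ib_i$ follows from (A2) and Lemma A1. ∎

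### Appendix A.2. Proof of Theorem 1

Write $r=r(n;\mu,s)$, and note that $r\ge1/n$.

*Upper bound.* Take $k$ and centers attaining $r$. Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto functions that are polynomials of degree less than $s$ on each nearest-center cell. Its rank $m$ is at most $Ck$, and Taylor's theorem gives $\|v-\Pi v\|_\mu^2\le Ce_k(\mu,s)$. With $\Pi(x,y)$ denoting its kernel, set

$$U=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\xi_j\Pi(Z_i,Z_j).$$

We have $E\Pi(Z_1,Z_2)^2=m$ and $E\{\xi_2\Pi(x,Z_2)\}=\Pi v(x)$. Therefore

$$EU=\|\Pi v\|_\mu^2,\qquad\operatorname{Var}U\le4\|\Pi v\|_\mu^2/n+4m/n^2 .$$

Reject when $U>8\sqrt m/n$. By (1) and Chebyshev's inequality, both error probabilities are at most $1/4$ once $\Delta\ge Cr$.

*Lower bound.* Put $t=1/(n^2r)$. For each $k$, either $e_k\ge r/2$ or $\sqrt k/n\ge r/2$, and in the second case $tk\ge r/4$. Hence $\Phi(t;\mu,s)\ge r/4$.

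Apply Lemma A2, and multiply all the functions by a common factor at most 1. We obtain $b_i\le t$ and $\sum_ib_i=c_2r$, for a constant $0<c_2\le1/16$. With independent fair signs $\zeta_i$, let

$$w=\sum_i\zeta_i\psi_i,\qquad\bar w=\int w\,d\mu,\qquad v_\zeta=w-\bar w .$$

Each $v_\zeta$ is a valid contrast in $\mathcal H^s(M)$, and $\|v_\zeta\|_\mu^2=c_2r-\bar w^2$. By the Cauchy–Schwarz inequality, $E\bar w^2\le\sum_ib_i\,\mu(\operatorname{supp}\psi_i)\le t$. Thus $\Delta\ge c_2r/4$ except with probability at most $2/(c_2n^2r^2)$.

Let $\mathcal L_v$ be the likelihood ratio of the two full samples relative to $P=Q=\mu$. Then

$$E_{\mu,\mu}(\mathcal L_v\mathcal L_{v'})=\Big(1+\int vv'd\mu\Big)^{2n}\le\exp\Big(2n\int vv'd\mu\Big). \tag{A3}$$

Here $\int v_\zeta v_{\zeta'}d\mu=\zeta^T\Sigma\zeta'$, where $\Sigma$ is the covariance matrix of the $\psi_i$ under $\mu$. Since $0\preceq\Sigma\preceq\operatorname{diag}(b_i)$, we have $\operatorname{tr}\Sigma^2\le\sum_ib_i^2\le c_2/n^2$.

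The inequality $\cosh x\le e^{x^2/2}$ allows the independent vectors $\zeta$ and $\zeta'$ to be replaced in turn by standard normal vectors. This gives

$$E\exp(2n\zeta^T\Sigma\zeta')\le\det(I-4n^2\Sigma^2)^{-1/2}\le(1-4c_2)^{-1/2}<5/4 .$$

The mixture of alternatives has chi-square divergence less than $1/4$ from the null, and hence total variation distance less than $1/4$. Against $\mathcal A(\mu,s,c_2r/4)$, every test therefore has total error at least $3/4-2/(c_2n^2r^2)$.

If $c_2n^2r^2>8$, this exceeds $1/2$, so $\epsilon_n^*\ge c_2r/4$. Otherwise $r\le C/n$. Both cases give the lower bound. ∎

### Appendix A.3. Properties of the Weights

Identify a function $w$ with the vector of its values at $Z_1,\dots,Z_n$, and put $\mathcal E(w)=w^T(I-H)w$. Completing the square shows that a group $G$ contributes to $\mathcal E(w)$ the amount

$$\min_\beta\Big\{\sum_{i\in G}\big(w_i-\beta^T\phi(Z_i)\big)^2+\|\beta\|^2/n\Big\}. \tag{A4}$$

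**Lemma A3.** *Let $L=q\log_2(n^2+1)$. For all $Z_1,\dots,Z_n$ and all $\theta$:*

(i) *Each trimming removes at most $L$ indices.*

(ii) *$0\preceq H\preceq I$, $\|A\|\le1$, $\sum_jA_{ij}^2\le1/4$ for each $i$, and $S\le2qk$.*

(iii) *$w^TAw\ge\|w\|^2/2-\mathcal E(w)$ for every vector $w$.*

(iv) *If $k_0\le n$ and $kL\le n/2$, then $\theta$ is retained.*

**Proof.** Since $\|\phi\|^2\le q$, the matrix inverted in Step 3 has determinant between $n^{-q}$ and $(n+1/n)^q$. Removing index $i$ multiplies this determinant by $1-(H_G)_{ii}<1/2$. This proves (i).

Each $H_G$ has eigenvalues in $[0,1]$, rank at most $q$, and diagonal entries at most $1/2$. There are at most $k+N_0+\dots+N_J\le2k$ groups. Also, $\sum_jA_{ij}^2\le H_{ii}-H_{ii}^2$. These facts give (ii). Part (iii) follows from $w^TAw=\|w\|^2-\mathcal E(w)-\sum_iH_{ii}w_i^2$.

Under the conditions of (iv), at least $n/2$ indices survive Step 3. Pieces have size at most $2n/k_0$, so there are at least $k_0/4$ groups. For the indicator $w$ of a group $G$, (A4) gives $\mathcal E(w)\le1/n$. By (iii), $w^TAw\ge|G|/4$, so the corresponding block of $A$ has norm at least $1/4$. Hence $S\ge k_0/64=4\tau\ell$. ∎

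**Lemma A4.** *Suppose that $\mu$ satisfies condition A1, the contrast $v$ is in $\mathcal H^s(M)$, and $\lceil\sigma\rceil=\lceil s\rceil$. Then, almost surely,*

$$\mathcal E(v)\le Cn\int\operatorname{dist}(x,\mathcal C)^{2s}d\mu_n+C\ell\sum_{j\ge0}\min(k,2^{jd_0})\,2^{-2js}.$$

**Proof.** Taylor polynomials of $v$ have uniformly bounded coefficients. By (A4), a group $G$ contributes at most $C\sum_{i\in G}|Z_i-x|^{2s}+C/n$, for any $x\in\Omega$. The terms $C/n$ sum to at most $C$. For the groups of Step 3, take $x$ to be the center of the cell. This gives the first term of the bound.

An index placed in a group at level $j$ of Step 4 contributes at most $C2^{-2js}$. At most $LN_{j+1}$ indices reach a level $j<J$, and $N_{j+1}\le C\min(k,2^{jd_0})$. At most $Lk$ indices reach level $J$, and the maximality of $J$ gives

$$k<N_0+\dots+N_{J+1}\le C2^{Jd_0}.$$

Thus at most $CL\min(k,2^{jd_0})$ indices reach any level $j$. At most $L$ indices are left after level 0, and each contributes at most 1. Since $L\le C\ell$, the result follows. ∎

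**Lemma A5.** *For $0<\delta<1$ there are constants $C_\delta$ and $n_\delta$ with the following property. Suppose that $n\ge n_\delta$, $\theta$ is retained, and*

$$V:=\sum_iv(Z_i)^2\ge C_\delta\{\mathcal E(v)+\sqrt{\tau S}\}.$$

*Then $\Pr(n\,ALB_\theta\ge\tau\mid Z_1,\dots,Z_n)\ge1-\delta$.*

**Proof.** For all real $x$, $\log(1+[x])\ge x-x^2$. This is elementary on $[-1/2,1/2]$, and the right side decreases on moving away from that interval. Therefore

$$n\,ALB_\theta\ge\lambda\,\xi^TA\xi-\lambda^2\|A\xi\|^2 .$$

Given the $Z_i$, the labels are independent, with means $v(Z_i)$ and variances at most 1. Since $A$ has zero diagonal and $\|A\|\le1$, the conditional moments satisfy

$$E\,\xi^TA\xi=v^TAv,\qquad\operatorname{Var}(\xi^TA\xi)\le4V+2S,\qquad E\|A\xi\|^2\le V+S .$$

Apply Lemma A3(iii) and the inequalities of Chebyshev and Markov. Using $\lambda S=\sqrt{\tau S}$, we find that with probability at least $1-\delta$,

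$$\frac{n\,ALB_\theta}{\lambda}\ge\frac V2-\mathcal E(v)-\sqrt{\frac{8V+4S}{\delta}}-\frac{2\lambda V+2\sqrt{\tau S}}{\delta}.$$

Now $\lambda^2\le1/(4\ell)$ and $\tau,S\ge1$. For large $n_\delta$ and $C_\delta$, the right side is at least $V/4\ge\sqrt{\tau S}=\tau/\lambda$. ∎

### Appendix A.4. Proof of Theorem 2

*Proof of R1.* Condition on the $Z_i$ and fix a retained $\theta$. The labels are independent fair signs. Hoeffding's inequality and Lemma A3(ii) give

$$\Pr\Big(\max_i|\lambda(A\xi)_i|>1/2\Big)\le2ne^{-1/(2\lambda^2)}\le2/n .$$

Outside this event, the inequality $\log(1+x)\le x-x^2/3$ for $|x|\le1/2$ yields

$$n\,ALB_\theta\le\xi^TW\xi,\qquad W=\lambda A-\lambda^2A^2/3 .$$

Here $\operatorname{tr}W=-\tau/3$, $\operatorname{tr}W^2\le2\tau$ and $\|W\|\le1$. The Hanson–Wright inequality [21] states that, for symmetric $W$ and an absolute constant $c>0$,

$$\Pr(|\xi^TW\xi-\operatorname{tr}W|>x)\le2\exp\{-c\min(x^2/\operatorname{tr}W^2,\ x/\|W\|)\}.$$

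Taking $x=\tau/6$ gives $\Pr(n\,ALB_\theta>-\tau/6)\le2/n+2e^{-c_3\tau}$, with $c_3>0$ absolute. Fix $C_0=\max(1,4/c_3)$. A union bound over $\theta$ gives $4\ell^3/n+4/\ell\le C/\log n$.

*Proof of R2.* For any $\nu$ satisfying condition A1, placing one center in each dyadic cube of positive mass shows that $e_k(\nu,s)\le Ck^{-2s/d_0}$. Hence, for $t\le1\le u$,

$$\Phi(t;\nu,s)\le Ct^{2s/(2s+d_0)},\qquad r(u;\nu,s)\le Cu^{-4s/(4s+d_0)}. \tag{A5}$$

Take $\sigma=1$ and $t\asymp n^{-1/2}$. Apply Lemma A1 and (A5) to $\mu_n$, with $d_0=d$. They give $k=O(\sqrt n)$ and $\int\operatorname{dist}(x,\mathcal C)^2d\mu_n\to0$. By Lemma A3, $\theta$ is retained for large $n$, and $\sqrt{\tau S}=o(n)$.

Let $w$ be Lipschitz with $|w|\le1$. By (A4), the groups of Step 3 contribute $o(n)$ to $\mathcal E(w)$. All other indices together contribute at most $kL=o(n)$. Such functions $w$ approximate $v$ arbitrarily well in $L_2(\mu)$, and

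$$\mathcal E(v)\le2\mathcal E(w)+2\sum_i\{v(Z_i)-w(Z_i)\}^2 .$$

By the law of large numbers, $\mathcal E(v)/n\to0$ and $V/n\to\|v\|_\mu^2>0$ in probability. Lemma A5 now applies for every $\delta$.

*Proof of R3.* Write $r=r(n/\sqrt\tau;\mu,s)$, which is within constant factors of $r(u_n;\mu,s)$. Put $\Lambda=1$ if $s>d_0/4$, and $\Lambda=\ell^2$ if $s=d_0/4$.

Let $\sigma$ be the smallest grid value not less than $s$, so that $\lceil\sigma\rceil=\lceil s\rceil$. Choose $t$ in the grid with

$$\frac{\Lambda\tau}{2n^2r}<t\le\frac{\Lambda\tau}{n^2r}.$$

Both choices are possible for large $n$, because $\sqrt\tau/n\le r\le2$. The integer attaining the minimum in $r$ is at most $n^2r^2/\tau$, and so

$$\Phi(t;\mu,s)\le2\Lambda r. \tag{A6}$$

Using the optimal centers for $\mu$ as candidates for $\mu_n$, and noting that distances are at most 1, we get $E\Phi(t;\mu_n,\sigma)\le\Phi(t;\mu,s)$. By Lemma A1 and Markov's inequality, with probability at least $1-\delta/3$,

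$$t|\mathcal C|+\int\operatorname{dist}(x,\mathcal C)^{2\sigma}d\mu_n\le C\,\Phi(t;\mu,s). \tag{A7}$$

We work on this event.

First we check that $\theta$ is retained. By the second bound in (A5), $t\ge c\Lambda n^{-(4s+2d_0)/(4s+d_0)}$. The first bound and (A7) then give

$$|\mathcal C|\le Ct^{-d_0/(2s+d_0)}\le C\Lambda^{-d_0/(2s+d_0)}\,n^{2d_0/(4s+d_0)} .$$

If $s>d_0/4$, the exponent of $n$ is less than 1. If $s=d_0/4$, the right side is $Cn\ell^{-4/3}$. In both cases $kL=o(n)$ uniformly in $\mu$, and Lemma A3(iv) applies.

Next, (A6) and (A7) give $|\mathcal C|\le Cn^2r^2/\tau$. Since $\sqrt{\tau k_0}\le C\ell$,

$$\sqrt{\tau S}\le C\sqrt{\tau k}\le C(nr+\ell). \tag{A8}$$

For $0\le x\le1$ we have $x^{2s}\le e^{1/s}x^{2\sigma}+1/n$. To see this, separate the cases $x^{2s}\le1/n$ and $x^{2s}>1/n$, and use $\sigma-s\le1/\ell$. By (A6) and (A7), the first term in Lemma A4 is therefore at most $C\Lambda nr$.

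The second term in Lemma A4 is the cost of regrouping. If $s>d_0/4$, choose $0<\gamma<1/2$ with $(1-\gamma)d_0<2s$, and put $b=1/(1-2\gamma)$. Using $\min(k,2^{jd_0})\le k^\gamma2^{j(1-\gamma)d_0}$ and Young's inequality,

$$\ell\sum_j\min(k,2^{jd_0})\,2^{-2js}\le C\ell k^\gamma\le C(\sqrt k+\ell^b).$$

If $s=d_0/4$, splitting the sum where $2^{jd_0}$ passes $k$ gives the bound $C\ell\sqrt k$. Together with (A8) and $nr\ge1$, these estimates yield

$$\mathcal E(v)+\sqrt{\tau S}\le\begin{cases}C(nr+\ell^b),&s>d_0/4,\\ C\ell^2nr,&s=d_0/4.\end{cases}$$

Finally, $\operatorname{Var}V\le EV=n\|v\|_\mu^2$, and $EV\ge n\Delta$ by (1). When the constant in R3 is large, Chebyshev's inequality gives $V\ge n\Delta/2$ with probability at least $1-\delta/3$. Lemma A5, with $\delta/3$ in place of $\delta$, completes the proof. ∎

### Appendix A.5. Proof of Theorem 3

*Part (a).* We mix over resolutions, as in [4]. Define $s_{(j)}$ by $2^{j(2s_{(j)}+d/2)}=u_n$. The number of integers $j$ with $s_1\le s_{(j)}\le s_2$ has order $\log n$. Choose one of them uniformly at random.

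Take a compactly supported, mean-zero orthonormal wavelet with more than $\lceil s_2\rceil$ continuous derivatives. Let $\psi_{jl}$ be its normalized translates at level $j$ that are supported in $\Omega$. For large $n$, their number is between $c2^{jd}$ and $2^{jd}$. With independent fair signs $\zeta_l$, put

$$v=c_12^{-j(s_{(j)}+d/2)}\sum_l\zeta_l\psi_{jl}.$$

For small $c_1$, this is a valid contrast in $\mathcal H^{s_{(j)}}(M)$. Taking $k=2^{jd}$ in the definition of $r$ shows that $r(u_n;\mu,s_{(j)})\le2\cdot2^{-2js_{(j)}}$. Hence $\Delta\ge c\,r(u_n;\mu,s_{(j)})$.

In (A3), contrasts at different levels contribute 1, by orthogonality. At a common level, averaging over signs gives at most $\exp(2c_1^4n^2/u_n^2)=(\log n)^{2c_1^4}$. The chi-square divergence of the mixture is therefore at most $C(\log n)^{2c_1^4-1}$, which tends to 0 for small $c_1$.

*Part (b).* We embed the construction with heavy and light atoms used for discrete distributions in [22,23]. Put

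$$g=\lceil n^{3/(4s+2d)}\rceil,\qquad k=g^d,\qquad a=c_1g^{-s},\qquad\pi=n/k .$$

Since $s<d/4$, $\pi\to0$. Take as sites the centers of the $k$ cubes of side $1/g$. Independently, declare each site $x$ heavy with probability $\pi$, and light otherwise. A heavy site has weight $m_x=1/n$ and $w_x=0$. A light site has weight $m_x=1/k$, with $w_x=0$ under the null and $w_x=\pm a$ equally likely under the alternative.

Let $P$ and $Q$ be proportional to $m_x(1+w_x)$ and $m_x(1-w_x)$. Their contrast is

$$v(x)=\frac{w_x-\bar w}{1-w_x\bar w},\qquad\bar w=\frac{\sum_xm_xw_x}{\sum_xm_x}.$$

Under the alternative, $\bar w=O_p(a/\sqrt k)$, and the total weights of the heavy and light sites each tend to 1 in probability. So, with probability tending to 1, $|v|\le2a$ at all sites and $\Delta\ge ca^2$. For small $c_1$, interpolation by disjoint smooth bumps extends $v$ to a member of $\mathcal H^s(M)$. Note that $a^2\asymp n^{-3s/(2s+d)}$.

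Suppose that at each site we observe independent Poisson counts with means $4nm_x(1\pm w_x)$. The total count has mean 8 at a heavy site and $8\pi$ at a light site. Given a total of $j$ at a light site, the chi-square divergence between the alternative and null laws of the labels is

$$\tfrac12\{(1+a^2)^j+(1-a^2)^j\}-1 .$$

This is 0 for $j\le1$, and is otherwise at most $2^ja^4$. The null probability of a total of $j$ is at least $\pi e^{-8}8^j/j!$. Hence the chi-square divergence at one site is at most

$$\sum_{j\ge2}\frac{\{(8\pi)^j/j!\}^2}{\pi e^{-8}8^j/j!}\,2^ja^4\le Ca^4\pi^3 .$$

The sites are independent and $ka^4\pi^3\le c_1^4$. For small $c_1$, the two mixtures are therefore within total variation distance $1/8$.

Each Poisson sample has mean size at least $2n$, so both contain at least $n$ observations with probability tending to 1. Drawing $n$ from each at random without replacement gives i.i.d. samples from $P$ and $Q$. Every test for such samples thus has total error at least $7/8-o(1)$, which proves (5).

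*Part (c).* Choose $J$ with $2^J\asymp n^{3/(4s+2d)}$. For a dyadic cube $D$, let $n_D$ be the number of $Z_i$ in $D$, let $m_D=n\mu(D)$, and let $\bar v_D$ be the $\mu$-average of $v$ on $D$. Summing over occupied cubes of side $2^{-j}$, define

$$U_j=\sum_D\Big\{\frac1{n_D}\Big(\sum_{Z_i\in D}\xi_i\Big)^2-1\Big\},\qquad1\le j\le J .$$

This is the statistic of [22]. Changing one observation changes $U_j$ by at most 6, so $\operatorname{Var}U_j\le Cn$ by the Efron–Stein inequality. Also, $E(n_D-1)_+\ge\frac12m_D(1-e^{-m_D/2})$, which gives

$$EU_j=\sum_D\bar v_D^2\,E(n_D-1)_+\ge c\sum_D\bar v_D^2\min(m_D,m_D^2). \tag{A9}$$

Reject if $U_j>a_j:=C_1(J-j+1)\sqrt n$ for some $j$. For large $C_1$, Chebyshev's inequality bounds the type I error probability by $1/8$. It gives the same bound on the type II error probability if $EU_j>2a_j$ for some $j$.

It remains to bound $\Delta$ when $EU_j\le2a_j$ for all $j$. Let

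$$E_j=\{x:\ 2M2^{-js}<|v(x)|\le2M2^{-(j-1)s}\}.$$

Since $s\le1$, every cube of side $2^{-j}$ and positive mass that meets $E_j$ has $|\bar v_D|\ge M2^{-js}$. By (A9), the sum of $\min(m_D,m_D^2)$ over these cubes is at most $Ca_j2^{2js}$. Applying the Cauchy–Schwarz inequality to those with $m_D<1$ gives

$$n\mu(E_j)\le Ca_j2^{2js}+C\sqrt{a_j}\,2^{j(s+d/2)}.$$

Outside $E_1,\dots,E_J$ we have $|v|\le2M2^{-Js}$. Therefore

$$\begin{aligned}\|v\|_\mu^2&\le C2^{-2Js}+\frac Cn\sum_{j=1}^J\big\{a_j+\sqrt{a_j}\,2^{j(d/2-s)}\big\}\\&\le C\big\{2^{-2Js}+n^{-1/2}\log^2n+n^{-3/4}2^{J(d/2-s)}\big\}.\end{aligned}$$

Since $s<d/4$, all three terms are $O(n^{-3s/(2s+d)})$. By (1), so is $\Delta$. ∎
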